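# Beyond Model Replication: Multi-Round Secure Matrix Multiplication with Subpolynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Private collaborative training consists mostly of matrix products, each depending on earlier ones. When privacy must be perfect against a constant fraction of the $N$ users, existing methods communicate more than the size of the matrices by a factor polynomial in $N$. The best such factor is $N^{1-2/\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. We reduce it to $2^{O(\sqrt{\log N})}$, with no assumption on $\omega$. For $n\ge N$, any chain of at least $N$ dependent products of secret $n\times n$ matrices can be computed with $n^2N^{o(1)}$ field elements per product. This counts every point-to-point message, offline and online, and allows nearly half of the users to collude. As a consequence, a neural network can be trained under end-to-end privacy with polynomially less communication per round than sending the model to every user. We also prove that quadratic communication is unavoidable for general functions, at any constant fraction of colluding users.

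## 1. Introduction

Data owners can train a model and reveal only the result by computing on secret shares (Ben-Or et al., 1988; Damgård & Nielsen, 2007). Packed secret sharing (Franklin & Yung, 1992) and Lagrange coded computing (Yu et al., 2019; So et al., 2020) make this scalable by placing $\Theta(N)$ secrets in the slots of one codeword. The CLOVER framework of Basaran, Lu and Güler (2023) applies these codes to polynomial neural networks. Its communication is linear in the number of users $N$, and it hides every intermediate model.

**Communication bottleneck.** Lagrange coding compresses the data but not the model. Every sample must be multiplied by the same weights, so the weights are copied into every slot. Each user then handles a share as large as the entire model, and this share changes in every round.

The underlying problem is to multiply two secret $n\times n$ matrices when the next pair depends on the result. The table gives the total point-to-point cost per product in a long chain, for $n\ge N$ and $\Theta(N)$ colluding users.

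| Method | Field elements per product |
|---|---|
| Shamir sharing, or Lagrange coding with one operand replicated | $O(Nn^2)$ |
| Packed evaluation of an arithmetic circuit (Goyal et al., 2021) | $n^{\omega+o(1)}$ |
| Packed evaluation of a fast block decomposition | $N^{1-2/\omega+o(1)}n^2$ |
| **This work** | $2^{O(\sqrt{\log N})}n^2$ |

The third row is the best bound we know how to obtain from earlier work. It splits the operands into $k\times k$ blocks with $k^\omega\approx N$, as in entangled polynomial codes (Yu & Avestimehr, 2020). Even the bound $\omega\le 9/4$, recently obtained over the complex numbers (OpenAI, 2026), would leave a factor $N^{1/9}$. Recent packed protocols for deep learning (Zhang et al., 2026) also have polynomial overhead.

Three relaxations avoid the difficulty. Independent products can share a codeword, but products from successive training rounds are not independent. Masked operands can be broadcast, but then each user downloads $n^2$ elements. Small random committees can do the work (Sun et al., 2026), but then some coalitions of the permitted size learn the data.

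**Contributions.** We present TANGO, a framework that uses none of these relaxations. Although the operands of future rounds are unknown, their random masks can be chosen in advance. We store the masks of $N^{1-o(1)}$ different rounds in one codeword. A new encoding, *tangent coding*, lets any one of them be used as though it had been copied into $N^{1-o(1)}$ slots. Our results are as follows.

- Every straight-line matrix program can be evaluated with perfect privacy against $T$ users and with $D$ dropouts, whenever $2T+D\le(1-\varepsilon)N$. Apart from a one-time cost, a product with some dimension at least $N$ costs $N^{o(1)}$ times the size of its operands and result (Theorem 4.2).
- Training a network with $P$ weights and $\nu$ neurons on $\bar m$ samples per user costs $N^{o(1)}(P/N+\bar m\nu)$ per user per round, on average (Corollary 4.4). CLOVER costs $O(\bar mP)$, and secure aggregation of full gradients costs at least $P$.
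- No choice of exponents gives our type of code constant overhead (Theorem 4.5). For almost all functions, private protocols with a fixed schedule need $\Omega(T)$ times the total input length (Theorem 4.6).

The masking step is due to Beaver (1991). Lemmas 3.1 and 3.2 are standard tools, which we prove for completeness. Tangent coding uses the convexity idea of Behrend (1946), and is related to dense graphs made of large induced matchings (Ruzsa & Szemerédi, 1978; Alon et al., 2012). Additive combinatorics has been applied to coded matrix multiplication through degree tables (D'Oliveira et al., 2018), and Censor-Hillel et al. (2023) use Behrend sets for batches of independent products. The new ingredient here is a stored encoding from which one matrix is selected at a time, which permits amortization across dependent products.

## 2. Problem Formulation

**Multi-party Matrix Programs.** There are $N\ge2$ users connected by private pairwise channels, with no dealer and no broadcast channel. Arithmetic is in $\mathbb F_p$ for a prime $p\ge 2N$, and logarithms are binary. A *matrix program* is a public sequence of the following instructions on secret matrices:

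1. Read a matrix from a user, or create a public or uniformly random matrix.
2. Add or multiply two matrices entrywise.
3. Rearrange: form a matrix from zeros and entries of earlier matrices, using each entry at most once.
4. Multiply an $a\times b$ matrix by a $b\times c$ matrix. We call $(a,b,c)$ the *shape* of this product.
5. Reveal a matrix to one user.

The *size* of a matrix is $N$ plus its number of entries. The size of an instruction is the total size of its operands and result, plus $\sqrt{Nabc}$ for a product. This extra term changes the size by at most a factor of two when some dimension is at least $N$:

$$\max(a,b,c)\ge N\quad\Longrightarrow\quad \sqrt{Nabc}\le ab+bc+ca. \tag{1}$$

Indeed, by symmetry we may take $a\le b\le c$, and then $Nabc\le (bc)^2$. We write $S$ for the sum of the instruction sizes, and define the one-time term

$$S_0=\sum_{\text{distinct shapes }(a,b,c)}\big(\min(a,N)\,bc+\min(c,N)\,ab\big).$$

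**Neural Network Training.** We use the learning task of Basaran et al. (2023). User $i$ holds $\bar m\ge1$ samples $\mathbf X_i$ with labels $\mathbf Y_i$, and $m=N\bar m$. The network has widths $d_0,\dots,d_{L+1}$, quadratic activations and squared loss. It has $P=\sum_l d_ld_{l-1}$ weights and $\nu=\sum_l d_l$ neurons. The users run $J$ rounds of gradient descent in $\mathbb F_p$ and learn the final model $\mathbf W(J)$.

**Threat Model.** A set $\mathcal T$ of at most $T$ honest-but-curious users pools its information. Before the offline phase and before each instruction, up to $D$ users are announced as absent, independently of the data and the coins. Absent users send nothing, and collect their messages when they return. A user is present when it supplies an input. We fix $\varepsilon\in(0,1)$ and assume

$$2T+D\le(1-\varepsilon)N. \tag{2}$$

Implied constants depend only on $\varepsilon$.

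**Information-theoretic Privacy.** Let $\mathcal M_{\mathcal T}$ consist of the coins and messages of $\mathcal T$. We require that, conditioned on all matrices of the program, its distribution depends only on the inputs and outputs of $\mathcal T$. For training, this implies the end-to-end condition

$$I\big(\{\mathbf X_i,\mathbf Y_i\}_{i\notin\mathcal T};\mathcal M_{\mathcal T}\mid\{\mathbf X_i,\mathbf Y_i\}_{i\in\mathcal T},\mathbf W(J)\big)=0 \tag{3}$$

for every distribution of the data.

**Main Problem.** Suppose that each product takes a fresh $n\times n$ operand from one user and is revealed to another. Then $n^2$ elements per product are necessary even without privacy. This suggests the following question.

- *Can a long matrix program be run privately against $\Theta(N)$ users for little more than the cost of transmitting each of its matrices once?*

## 3. The TANGO Framework

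**Encoding.** Let $K$ be the largest power of two not exceeding $\max(1,\varepsilon N/2)$, and let $\delta=K+T-1$. Fix distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F_p$.

A *word* is a vector $x\in\mathbb F_p^K$, whose coordinates are called slots. A polynomial $f$ *encodes* $x$ if $f(\beta_k)=x_k$ for all $k$. The word is *stored* if each user $i$ holds $f(\alpha_i)$ for an encoding $f$ of degree at most $\delta$. A matrix is stored row by row, with $K$ entries per word.

There are four *word operations*: input a word from a user, create a uniformly random word, output a word to a user, and evaluate a *gate*

$$\Lambda\Big(\sum_j x_j\circ y_j\Big). \tag{4}$$

Here $\circ$ is the slotwise product, the $x_j,y_j$ are stored or public words, and $\Lambda$ is a public $K\times K$ matrix. The sum may have any length. An input may depend on outputs that its owner received earlier.

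**Lemma 3.1.** *(Word operations) Any $G$ word operations using $H$ distinct matrices $\Lambda$ can be performed with $O(NG+N^2(H+1))$ field elements. The view of $\mathcal T$ can be simulated exactly, jointly with all stored words, from the words that $\mathcal T$ inputs and receives as output.*

*Proof.* See Appendix A. □

**Lemma 3.2.** *(Routing) Suppose that $G'$ words are to be filled with zeros and entries of $G$ stored words, in a public pattern that uses each entry at most once. This takes $O((G+G')\log N)$ gates, whose matrices come from a fixed set of size $O(\log N)$.*

*Proof.* See Appendix B. □

**Tangent Coding.** We want to store $h$ matrices in one polynomial $\sum_t\mathbf B_tz^{\sigma_t}$. Later we are given an index $t$ and matrices $\mathbf U_1,\dots,\mathbf U_h$. We want a single polynomial multiplication to produce all the products $\mathbf U_k\mathbf B_t$.

Keeping all $h^2$ possible products apart would require degree about $h^2$. We instead place the stored exponents on a paraboloid, and choose the exponents of the $\mathbf U_k$ parallel to its tangent hyperplane at the selected point. That hyperplane contains no other point of the paraboloid, so the unwanted products can collide only with each other. Define

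$$\rho=24\big(\sqrt{2\log N}+1\big)\,4^{\sqrt{2\log N}}=2^{O(\sqrt{\log N})}.$$

**Lemma 3.3.** *(Tangent code) For every power of two $h\le N$ there are an integer $\lambda\le\rho h$ and nonnegative integers $\sigma_t,\tau_{t,k}$, for $t,k\in[h]$, such that all sums $\sigma_{t'}+\tau_{t,k'}$ are less than $\lambda$ and*

$$\sigma_{t'}+\tau_{t,k'}=\sigma_t+\tau_{t,k}\quad\Longrightarrow\quad (t',k')=(t,k). \tag{5}$$

*For $h=1$ one can take $\lambda=1$.*

*Proof.* For $h=1$, set both exponents to zero. Otherwise write $h=2^s$ and let $r=\lceil\sqrt{2s}\rceil$. Factor $h=q_1\cdots q_r$ with each $q_i\in\{2^{\lfloor s/r\rfloor},2^{\lceil s/r\rceil}\}$, and let $q=\max_i q_i\le2^{s/r+1}$. Identify $[h]$ with the box $\prod_i\{0,\dots,q_i-1\}\subset\mathbb Z^r$.

Let $\sigma_t$ and $\tau_{t,k}$ be the integers whose digit vectors in the mixed radix $(2q_1,\dots,2q_r,3rq^2)$ are, respectively,

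$$\big(t,\ \|t\|^2\big)\qquad\text{and}\qquad\big(k,\ 2\langle t,k\rangle\big).$$

No carry occurs in $\sigma_{t'}+\tau_{t,k'}$, because $t'_i+k'_i<2q_i$ and $\|t'\|^2+2\langle t,k'\rangle<3rq^2$. All these sums are therefore less than

$$\lambda=2^rh\cdot3rq^2\le 12r\,2^{r+2s/r}h\le\rho h,$$

where we used $r\le\sqrt{2s}+1$ and $2s/r\le\sqrt{2s}$.

Suppose that the two sums in (5) are equal. Their first $r$ digits give $k'-k=t-t'$. Their last digits then give

$$0=\|t'\|^2-\|t\|^2+2\langle t,t-t'\rangle=\|t'-t\|^2 .$$

Hence $t'=t$ and $k'=k$. □

**Mask Libraries.** Let $\kappa$ be the largest power of two not exceeding $\max(1,K/\rho)$. Then $N/\kappa=O(\rho)$. The next lemma runs the tangent code inside the slots of stored words.

**Lemma 3.4.** *(Library multiplication) Let $a,b,c$ be powers of two, and let $h=\min(a,\kappa)$. From the stored concatenation of $\mathbf B_1,\dots,\mathbf B_h\in\mathbb F_p^{b\times c}$, one can build a library for the shape $(a,b,c)$ with*

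$$O\big((hbc/\kappa+1)\log N\big) \tag{6}$$

*gates. Afterwards, for any public $t\in[h]$ and any stored $\mathbf U\in\mathbb F_p^{a\times b}$, the product $\mathbf U\mathbf B_t$ can be computed and stored with*

$$O\Big(\big(a(b+c)/\kappa+\sqrt{abc/\kappa}+1\big)\log N\Big) \tag{7}$$

*gates. All shapes together use $O(\log^3N)$ distinct gate matrices.*

*Proof.* We first choose the blocks. Start from $(b',c')=(b,c)$ and repeatedly halve the larger of the two numbers. Stop when $b_0=b/b'$ and $c_0=c/c'$ satisfy $b_0c_0=\min(\kappa/h,\,bc)$.

Split $\mathbf U$ into blocks $\mathbf U_{ki}$ of dimension $(a/h)\times b'$, for $k\in[h]$ and $i\in[b_0]$. Split each $\mathbf B_{t'}$ into blocks $\mathbf B_{t'ij}$ of dimension $b'\times c'$, for $i\in[b_0]$ and $j\in[c_0]$. With the exponents of Lemma 3.3, define

$$\mathbf f_i(z)=\sum_{k}\mathbf U_{ki}\,z^{\tau_{t,k}},\qquad \mathbf g_{ij}(z)=\sum_{t'}\mathbf B_{t'ij}\,z^{\sigma_{t'}} .$$

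The polynomials $\mathbf g_{ij}$ do not depend on $t$ or $\mathbf U$. The polynomial $\sum_i\mathbf f_i\mathbf g_{ij}$ has degree less than $\lambda$. By (5), its coefficient of $z^{\sigma_t+\tau_{t,k}}$ is $\sum_i\mathbf U_{ki}\mathbf B_{tij}$, which is block $(k,j)$ of $\mathbf U\mathbf B_t$.

We next compute these coefficients with gates. If $\kappa>1$, then $b_0c_0\lambda\le\kappa\rho\le K$. If $\kappa=1$, then $b_0c_0\lambda=1$. We may thus label distinct slots by the triples $(i,j,e)\in[b_0]\times[c_0]\times[\lambda]$. Fix distinct $\theta_1,\dots,\theta_\lambda\in\mathbb F_p$.

- The library is the $b'\times c'$ array of words whose slots $(i,j,e)$ form the matrix $\mathbf g_{ij}(\theta_e)$. To build it, route the entries of the $\mathbf B_{t'}$ into coefficient vectors. Then apply one gate per word to evaluate the polynomials.
- The query is the $(a/h)\times b'$ array of words whose slots $(i,j,e)$ form $\mathbf f_i(\theta_e)$. It is built in the same way. The evaluation gate also makes the copies for different $j$, so the routing uses each entry once.
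- Multiply the two arrays, with $\circ$ as the product of entries. Each of the $(a/h)c'$ resulting words takes one gate (4). Its matrix $\Lambda$ sums over $i$ and interpolates in $e$, which yields the coefficients of $\sum_i\mathbf f_i\mathbf g_{ij}$. A final routing extracts $\mathbf U\mathbf B_t$.

The index $t$ affects only the routing patterns. The other gate matrices depend only on $(h,b_0,c_0)$, which takes $O(\log^3N)$ values.

It remains to count words. The library has $b'c'=\max(1,hbc/\kappa)$ words, and Lemma 3.2 gives (6). The query and the product have $Q=(a/h)(b'+c')$ words together. If $a\ge\kappa$, then $b_0=c_0=1$ and $Q=a(b+c)/\kappa$. If $a<\kappa$, then $Q=b'+c'$, and there are three cases.

- If $abc\le\kappa$, then $Q=2$.
- If $abc>\kappa$ and $b',c'$ are within a factor of two, then $Q\le3\sqrt{b'c'}=3\sqrt{abc/\kappa}$.
- Otherwise, say $b'>2c'$. Then $c'$ was never halved, since its last halving would have required $2c'\ge b'$. So $b_0=\kappa/a$ and $Q\le2b'=2ab/\kappa$. The case $c'>2b'$ is symmetric.

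The matrices $\mathbf U$ and $\mathbf U\mathbf B_t$ occupy $O(a(b+c)/K+1)$ words. Lemma 3.2 now gives (7). □

**Secure Multiplication.** Pad all dimensions with zeros to powers of two. For each required shape, the users fill libraries with independent uniformly random matrices, called masks. This does not involve the data and can be done offline. The concatenated masks are kept as well, so any one $b\times c$ mask can be routed out of $O(bc/K+1)$ words. Each mask is used for only one product.

To multiply stored matrices $\mathbf U\in\mathbb F_p^{a\times b}$ and $\mathbf V\in\mathbb F_p^{b\times c}$, the users choose any present user as a *helper* and proceed as follows.

1. Take the next unused mask $\mathbf B$ from a library for $(a,b,c)$, and the next unused mask $\mathbf A^{\top}$ from a library for $(c,b,a)$.
2. Compute and store $\mathbf E=\mathbf U-\mathbf A$ and $\mathbf F=\mathbf V-\mathbf B$. Output both to the helper only.
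3. The helper computes $\mathbf{EF}$ locally and inputs it.
4. Compute $\mathbf{UB}$ and $\mathbf F^{\top}\mathbf A^{\top}$ by Lemma 3.4, and store

$$\mathbf{EF}+(\mathbf F^{\top}\mathbf A^{\top})^{\top}+\mathbf{UB}=\mathbf{UF}+\mathbf{UB}=\mathbf{UV}. \tag{8}$$

The other instructions of a matrix program follow directly from Lemmas 3.1 and 3.2.

**Forward/Backward Propagation.** Let $\mathbf H^0$ and $\mathbf Y$ be the concatenated samples and labels. One training round is the matrix program

$$\mathbf Z^l=\mathbf W^l\mathbf H^{l-1},\qquad \mathbf H^l=\mathbf Z^l\circ\mathbf Z^l,$$

$$\boldsymbol\Delta^l=2\mathbf Z^l\circ\big((\mathbf W^{l+1})^{\top}\boldsymbol\Delta^{l+1}\big),\qquad \mathbf W^l\leftarrow\mathbf W^l-\eta\,\boldsymbol\Delta^l(\mathbf H^{l-1})^{\top}. \tag{9}$$

The top-layer error $\boldsymbol\Delta^{L+1}$ takes a constant number of entrywise operations on $\mathbf Z^{L+1}$ and $\mathbf Y$. The normalized step size $\eta\in\mathbb F_p$ is public, and the weights are updated after all errors have been computed.

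## 4. Theoretical Analysis

We first establish the guarantees of TANGO under (2), and then prove two lower bounds.

**Theorem 4.1.** *(Information-theoretic privacy) TANGO evaluates every matrix program with perfect privacy against every set of at most $T$ users. In particular, training satisfies (3).*

*Proof.* By Lemma 3.1, the view of $\mathcal T$ can be simulated from the words that it inputs and receives as output. These are its inputs and outputs in the program, together with $\mathbf E$, $\mathbf F$ and $\mathbf{EF}$ for each product whose helper lies in $\mathcal T$. Lemma 3.4 uses only gates, so its unwanted coefficients are never output.

By (8), the matrices of the program do not depend on the masks. Condition on all of these matrices. Each $\mathbf E$ or $\mathbf F$ is then a fixed matrix minus its own independent uniform mask. They are therefore jointly uniform, and the simulator can sample them itself. □

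**Theorem 4.2.** *(Communication complexity) The total number of field elements that TANGO sends, offline and online, is*

$$O\big(\rho\log N\cdot(S+S_0)+N^2\log^3N\big).$$

*In particular, for $n\ge N$, a program of $R$ instructions on $n\times n$ matrices, each with at most two operands, costs $2^{O(\sqrt{\log N})}\,n^2(R+N)$.*

*Proof.* Padding changes $S$ and $S_0$ by constant factors. A matrix of size $s$ occupies $O(s/N)$ words. An instruction of size $s$ other than a product therefore takes $O((s/N)\log N)$ word operations.

Consider a product of shape $(a,b,c)$. Charge the cost (6) of each exhausted library equally to its $h$ masks. The two charges to this product, the two applications of (7), and the remaining steps total

$$O\Big(\big((ab+bc+ca)/\kappa+\sqrt{abc/\kappa}+1\big)\log N\Big)$$

word operations. Each operation costs $O(N)$ elements. Since $N/\kappa=O(\rho)$ and $N\sqrt{abc/\kappa}=\sqrt{N/\kappa}\,\sqrt{Nabc}$, the product costs $O(\rho\log N)$ times its size.

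At most one library per shape is left unexhausted. By (6), the one for $(a,b,c)$ costs $O(\rho\log N\cdot(\min(a,N)\,bc+N))$ elements. Summing over all shapes and their reversals gives $O(\rho\log N\cdot(S_0+S))$. Finally, the $O(\log^3N)$ gate matrices contribute $O(N^2\log^3N)$ in Lemma 3.1.

For the last statement, (1) gives $S=O(Rn^2)$, and $S_0\le2Nn^2$. □

**Theorem 4.3.** *(Recovery threshold) With words of length $K$, TANGO is correct whenever $N\ge D+2(K+T-1)+1$. This holds under (2).*

*Proof.* Users interpolate only polynomials of degree at most $2\delta$ from their shares (Appendix A), so $2\delta+1$ present users suffice. If $K\le\varepsilon N/2$, then (2) gives $D+2T+2K\le N$. Otherwise $K=1$, and (2) gives $D+2T<N$. □

**Corollary 4.4.** *(Multi-round training) The total communication for $J$ rounds of end-to-end private training is*

$$2^{O(\sqrt{\log N})}\,(J+N)(P+m\nu).$$

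*For $J\ge N$, this is $2^{O(\sqrt{\log N})}(P/N+\bar m\nu)$ per user per round, on average.*

*Proof.* Every product in (9) has a dimension equal to $m\ge N$. By (1), the instructions of one round have total size $O(P+m\nu)$. All rounds use the same shapes, so $S_0=O(N(P+m\nu))$. Reading and concatenating the datasets adds $O(m\nu+N^2)$ to $S$. Initializing the model, concatenating its final layers and revealing it to every user adds $O(NP+N^2)$. Since $N^2\le Nm$, Theorem 4.2 gives the bound. □

For example, take constant depth, width $N$ and one sample per user. Secure aggregation has each user upload $\Theta(N^2)$ elements per round, and it reveals every aggregate gradient. TANGO uses $N^{1+o(1)}$ elements per user per round and reveals only the final model.

The factor $\rho$ cannot be made constant by choosing better exponents.

**Theorem 4.5.** *(Limit of the code) Any nonnegative integer exponents that satisfy (5), with all sums less than $\lambda$, have $\lambda/h\to\infty$ as $h\to\infty$.*

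*Proof.* We use the following theorem of Ruzsa and Szemerédi (1978): a graph on $V$ vertices whose edges are partitioned into at most $V$ induced matchings has $o(V^2)$ edges.

On two copies of $\{0,\dots,\lambda-1\}$, let $M_t=\{(\tau_{t,k},\,\tau_{t,k}+\sigma_t):k\in[h]\}$. By (5), the $\sigma_t$ are distinct, and the $\tau_{t,k}$ are distinct for fixed $t$. So the $M_t$ are $h\le\lambda$ edge-disjoint matchings, each of size $h$.

An edge of $M_{t'}$ between two vertices of $M_t$ gives $\tau_{t,k'}+\sigma_{t'}=\tau_{t,k}+\sigma_t$, which forces $t'=t$. Each $M_t$ is therefore induced in the union of the matchings, and $h^2=o(\lambda^2)$. □

Basaran et al. (2023) suggest applying their linear-communication framework to tasks beyond learning. Our last result shows that linear communication is impossible in full generality. Damgård et al. (2019) proved that an overhead $\Omega(N)$ is necessary when $N=2T+1$, but their bound falls to a constant overhead when $T\le(1/2-\varepsilon)N$. The following bound persists in that range. A protocol has a *fixed schedule* if the order, endpoints and lengths of its messages are set in advance.

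**Theorem 4.6.** *(Quadratic barrier) Let $1\le T<N/2$, and let each user hold $\ell$ bits. As $N\ell\to\infty$, the following holds for a $1-o(1)$ fraction of the functions $f:\{0,1\}^{N\ell}\to\{0,1\}$. Consider any zero-error, perfectly $T$-private protocol with a fixed schedule and no dealer that gives the value of $f$ to all users. At least $T+1$ users each exchange more than*

$$(N-T-1)\ell-\log N-1$$

*bits over private channels, even if broadcast is free. The total is thus $\Omega(TN\ell)$ bits, whereas $O(N\ell)$ bits suffice without privacy.*

*Proof.* See Appendix C. □

## 5. Conclusion

Dependent matrix products can be computed with perfect privacy against nearly half of the users at subpolynomial communication overhead. Amortizing the masks over rounds achieves what block decomposition would achieve only if $\omega=2$. In particular, private training does not require every user to communicate a model-sized share in every round.

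The gain is asymptotic, as $\rho$ is too large to help at practical network sizes. The helper of an instruction receives entire masked operands, so the load is balanced only over time, by rotating this role. We treat exact field arithmetic and honest-but-curious users, and Theorem 4.6 concerns a single evaluation of a non-explicit function. It remains open whether other codes achieve constant overhead, and whether subpolynomial overhead is possible for a single product or against active adversaries.

## References

Abadi, M., Feigenbaum, J., and Kilian, J. On hiding information from an oracle. *J. Comput. Syst. Sci.*, 1989.

Alon, N., Moitra, A., and Sudakov, B. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

Basaran, U. Y., Lu, X., and Güler, B. Beyond secure aggregation: Scalable multi-round secure collaborative learning. In *ICML Workshop on Federated Learning and Analytics in Practice*, 2023.

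Beaver, D. Efficient multiparty protocols using circuit randomization. In *CRYPTO*, 1991.

Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.*, 1946.

Ben-Or, M., Goldwasser, S., and Wigderson, A. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

Beneš, V. E. Optimal rearrangeable multistage connecting networks. *Bell Syst. Tech. J.*, 1964.

Boyle, E., Jain, A., Prabhakaran, M., and Yu, C.-H. The bottleneck complexity of secure multiparty computation. In *ICALP*, 2018.

Censor-Hillel, K., Machino, Y., and Soto, P. Near-optimal fault tolerance for efficient batch matrix multiplication via an additive combinatorics lens. arXiv:2312.16460, 2023.

Damgård, I. and Nielsen, J. B. Scalable and unconditionally secure multiparty computation. In *CRYPTO*, 2007.

Damgård, I., Ishai, Y., and Krøigaard, M. Perfectly secure multiparty computation and the computational overhead of cryptography. In *EUROCRYPT*, 2010.

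Damgård, I., Larsen, K. G., and Nielsen, J. B. Communication lower bounds for statistically secure MPC, with or without preprocessing. In *CRYPTO*, 2019.

D'Oliveira, R. G. L., El Rouayheb, S., and Karpuk, D. GASP codes for secure distributed matrix multiplication. arXiv:1812.09962, 2018.

Franklin, M. and Yung, M. Communication complexity of secure computation. In *STOC*, 1992.

Goyal, V., Polychroniadou, A., and Song, Y. Unconditional communication-efficient MPC via Hall's marriage theorem. In *CRYPTO*, 2021.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

Ruzsa, I. Z. and Szemerédi, E. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, 1978.

So, J., Güler, B., and Avestimehr, S. A scalable approach for privacy-preserving collaborative machine learning. In *NeurIPS*, 2020.

Sun, Y., Sadia, M., and Roy Chowdhury, A. NOMAI: Scalable federated learning with private weights. arXiv:2610.21059, 2026.

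Yu, Q. and Avestimehr, A. S. Entangled polynomial codes for secure, private, and batch distributed matrix multiplication: Breaking the "cubic" barrier. arXiv:2001.05101, 2020.

Yu, Q., Li, S., Raviv, N., Kalan, S. M. M., Soltanolkotabi, M., and Avestimehr, S. Lagrange coded computing: Optimal design for resiliency, security, and privacy. In *AISTATS*, 2019.

Zhang, Q., Chen, X., Zhang, Y., Chen, X., and Fan, T. High-throughput and scalable secure computation protocols for deep learning with packed secret sharing. arXiv:2601.13041, 2026.

## A. Word Operations

We prove Lemma 3.1. The construction is the packed form of the double sharings of Damgård and Nielsen (2007). It is CLOVER's Double Lagrange Coding with a helper in place of broadcast, and with a general matrix $\Lambda$. We use the fact that any $T$ shares of a uniformly random encoding of degree at most $\delta$ are uniform and independent of the encoded word.

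**(Offline)** A *$\Lambda$-pair* $(\tilde r,\bar r)$ consists of a polynomial $\tilde r$ of degree at most $2\delta$ that encodes some word $r$, and a polynomial $\bar r$ of degree at most $\delta$ that encodes $\Lambda r$. These pairs form a vector space.

Each of $N'=N-D$ present users distributes shares of a uniformly random $\Lambda$-pair. Every user applies a fixed $(N'-T)\times N'$ Vandermonde matrix with distinct nodes to the shares it receives. This produces shares of $N'-T\ge\varepsilon N$ pairs for $O(N^2)$ elements. The cost is thus $O(N)$ per pair, plus $O(N^2)$ for the last batch of each $\Lambda$.

**(Online)** To input a word, its owner distributes a uniformly random encoding of degree at most $\delta$. A random word is obtained by taking $\bar r$ from a fresh pair for the identity matrix. To output a word, the present users send their shares to the recipient.

For a gate (4), public words are given their encodings of degree less than $K$. The users take a fresh $\Lambda$-pair. Each present user multiplies and adds its shares as in (4), adds its share of $\tilde r$, and sends the result to a helper. The helper interpolates a polynomial $w$ of degree at most $2\delta$. This encodes $x+r$, where $x=\sum_jx_j\circ y_j$.

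The helper then sends each user its share of the encoding of $\Lambda(x+r)$ of degree less than $K$. Subtracting the shares of $\bar r$ stores $\Lambda x$. Absent users do this when they return. Every operation costs $O(N)$ elements.

**(Privacy)** Fix $\mathcal T'\supseteq\mathcal T$ with $|\mathcal T'|=T$. We simulate the view of $\mathcal T$ together with the shares of all pairs and stored words held by $\mathcal T'$.

In each offline batch, sample and fix the contributions of $T$ contributors, including all those in $\mathcal T$. The other $N'-T$ columns of the Vandermonde matrix form an invertible matrix. The resulting pairs are therefore independent and uniform. Moreover, a user's shares of these pairs determine its shares of the remaining contributions. The offline view is thus simulated by choosing the shares of $\mathcal T'$ uniformly.

We maintain the following invariant: given the simulated information and all words stored so far, the unused pairs are independent and uniform subject to their shares in $\mathcal T'$. For such a pair, the $T$ shares of $\bar r$ give no information about $\tilde r$. So $\tilde r$ is uniform subject to its own $T$ known values.

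- In a gate, $w$ is consequently uniform among the polynomials of degree at most $2\delta$ with $T$ known values, whatever the stored words are. The simulator samples $w$, which determines all messages and the new shares of $\mathcal T'$.
- A random word is uniform and independent of the simulated information and the earlier words.
- For an input from outside $\mathcal T$, the shares of $\mathcal T'$ are uniform. For an input from $\mathcal T$, the simulator follows the protocol.
- For an output to $\mathcal T$, the word and the $T$ known shares give $K+T=\delta+1$ values of the encoding. These determine all messages.

No operation touches an unused pair other than the one it consumes, so the invariant is preserved. □

## B. Routing

We prove Lemma 3.2, following Damgård et al. (2010) and Goyal et al. (2021).

First consider a public permutation of the slots of one word. By Beneš (1964), it is a composition of $O(\log K)$ layers. Each layer swaps some of the pairs of slots whose indices differ only in one fixed bit. Such a layer has the form

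$$x\mapsto u\circ x+(\mathbf 1-u)\circ\Pi x,$$

where $u$ is a public $0/1$ word and $\Pi$ flips that bit of the index. This takes two gates, and there are only $\log K$ matrices $\Pi$.

For the general case, pad both sides to $\max(G,G')$ words and extend the pattern to a bijection of slots. Form a bipartite multigraph with one edge for each entry, joining its source word to its destination word. This graph is $K$-regular, so by König's theorem it has a proper edge colouring with $K$ colours.

Permute each source word so that its entry of colour $k$ lies in slot $k$. Each destination word now needs exactly one entry from each slot position. It collects them with one gate $\sum_ju_j\circ x_j$, where the $u_j$ are public $0/1$ words. Permute its slots into the required order, and clear the unwanted ones with one more gate. Each word takes $O(\log N)$ gates. □

## C. The Quadratic Barrier

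We prove Theorem 4.6. Fixing an adversary's view to obtain a nondeterministic description of a function is an idea of Abadi et al. (1989). Boyle et al. (2018) used counting to bound the load of the busiest user, without privacy. Here privacy lets us remove the $T$ busiest users before counting.

Let $C=(N-T-1)\ell-\log N-1$. Suppose that $f$ has a protocol in which at most $T$ users exchange more than $C$ private bits. Let $\mathcal T$ be a set of exactly $T$ users that contains them. Let $f_{\mathcal T}$ be the restriction of $f$ in which the inputs of $\mathcal T$ are zero. Its truth table has $M=2^{(N-T)\ell}$ entries.

Assume first that $f_{\mathcal T}$ is not identically zero. Fix a view $v$ of $\mathcal T$ that has positive probability on some input with $f_{\mathcal T}=1$. This view includes the coins of $\mathcal T$ and all broadcasts.

For $i\notin\mathcal T$, let $\mu_i$ range over the possible contents of the links between user $i$ and the other users outside $\mathcal T$. It has at most $C$ bits. Let $R_i$ be the set of pairs $(x_i,\mu_i)$ with the following property: for some choice of coins, user $i$ with input $x_i$, on receiving the messages specified by $\mu_i$ and $v$, sends the messages specified by $\mu_i$ and $v$ and outputs $1$. We claim that

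$$f_{\mathcal T}(x)=1\iff\text{there are }(\mu_i)_{i\notin\mathcal T}\text{ that agree on every link and have }(x_i,\mu_i)\in R_i\text{ for all }i. \tag{10}$$

If $f_{\mathcal T}(x)=1$, perfect privacy implies that $v$ has positive probability on $x$. An execution with that view supplies the $\mu_i$.

Conversely, suppose that such $\mu_i$ exist. Give each user outside $\mathcal T$ the coins that witness $(x_i,\mu_i)\in R_i$, and give $\mathcal T$ the coins in $v$. The users' coins are independent, so this choice has positive probability. By induction along the schedule, the execution produces exactly the specified messages, and it outputs $1$. The protocol has zero error, so $f_{\mathcal T}(x)=1$.

If $f_{\mathcal T}$ is identically zero, then (10) holds with empty sets $R_i$. In either case, $f_{\mathcal T}$ is determined by the link lengths and the sets $R_i$. There are at most $(N\ell+1)^{N^2}$ choices of lengths, and the sets are described by at most $N2^{\ell+C}=M/2$ bits.

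For uniformly random $f$ and fixed $\mathcal T$, the function $f_{\mathcal T}$ is uniform among $2^M$ possibilities. A union bound over $\mathcal T$ shows that such a protocol exists with probability at most

$$2^N(N\ell+1)^{N^2}\,2^{-M/2}.$$

This tends to zero, since $M\ge2^{N\ell/2}$. For every other $f$, at least $T+1$ users exchange more than $C$ bits each. Every private bit has two endpoints, so the total exceeds $(T+1)C/2=\Omega(TN\ell)$. □
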